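# Most Probable Delay Constrained Paths Under Tight Delay Bounds: Beating the Square-Root Ratio on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the most probable delay constrained path problem with independent normal link delays, in the case where every path has a delay mean above the delay bound. The task is then to find a simple path that minimizes its mean overshoot divided by its standard deviation. The published approximation ratio for this objective is the square root of the hop count of an optimal path. We first show that this guarantee fails on directed networks, where even exponential ratios are unattainable unless P = NP. For undirected networks with $n$ nodes, we then give a randomized polynomial time algorithm that attains the square-root guarantee and also has ratio $O(n^{1/2-\delta/2})$, for a small absolute constant $\delta>0$. It rests on a result about simple paths under a budget. In an undirected graph with nonnegative costs and weights, the heaviest path whose cost exceeds the minimum by at most $\Delta$ can be approximated within $O(n^{1-\delta})$, using a path whose cost exceeds the minimum by at most $25\Delta$.

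**Index Terms**—Delay constrained path selection, budgeted longest path, computational complexity, approximation algorithms.

## 1 Introduction

When link delays are uncertain, a natural routing goal is a path that meets a delay bound with the largest probability. Guérin and Orda [10] introduced this goal. Korkmaz and Krunz [14] treated the path delay as a normal variable, which leaves a mean and a variance on each link. The result is the *most probable delay constrained path* problem (MPDCP). In Case-1, some path meets the bound on average. In Case-2, no path does, and a larger variance becomes an advantage.

Case-1 has a quasi-polynomial exact algorithm, due to Nikolova *et al.* [17], and a strongly polynomial approximation scheme, due to Xiao *et al.* [19]. Much less is known about Case-2. Xiao *et al.* proved it NP-hard by a reduction from the undirected longest path problem. They also stated an algorithm whose ratio is the square root of the hop count of an optimal path, which can be of order $\sqrt n$. This ratio is what one obtains by crediting a path with the variance of a single link. A polynomial improvement requires a *simple* path through polynomially many links of large variance, at little extra mean delay.

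This paper makes three contributions.

1. On directed networks, the guarantee stated in [19] does not hold, and Case-2 cannot be approximated within $2^{n^c}$ for any constant $c$ unless P = NP (Theorem 3.1).
2. On undirected graphs, we approximate the heaviest simple path under a cost budget within $O(n^{1-\delta})$ in randomized polynomial time. The part of the budget above the shortest path cost is enlarged by a constant factor (Theorem 5.1).
3. On undirected networks, we obtain the ratio $O(n^{1/2-\delta/2})$ for Case-2, for arbitrary means and variances (Theorem 5.2).

As in [19], ratios for Case-2 refer to the standardized score of a path and not to its probability. Our constant $\delta$ is extremely small, so the contribution is theoretical.

The closest work concerns two simpler problems. Without a budget, ours is the weighted longest path problem. For unit weights, Gabow [8] and Gabow and Nie [9] reach length $\exp(\Omega(\sqrt{\log k}))$ when the optimum is $k$. Feder and Motwani [6] reach $n^{\Omega(1/\log\log n)}$ in Hamiltonian graphs. Neither bound gives a ratio of $n^{1-\delta}$. Unless P = NP, that ratio is impossible in directed graphs [1], and a constant ratio is impossible in undirected graphs [13]. With a budget but without simplicity, ours is an orienteering problem. Blum *et al.* [3] showed the usefulness there of the *excess* over the shortest path cost, a measure that we adopt. Yang and Nikolova [20] approximate nonlinear routing objectives when nodes may repeat.

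Our proof reduces the budgeted problem to the problem without a budget. For the latter we need a polynomial guarantee that the published algorithms do not supply, so we include a proof. It uses several older ideas. Lemma 4.1 is a weighted, many-path relative of the path-to-cycle theorem of Bondy and Locke [4]. Lemma 6.4 counts important separators [16] that are nearly minimum, as in [18]. Paying for constant losses with a concave guarantee follows work on long cycles in graphs of bounded degree [12].

Section 2 gives definitions, and Section 3 treats directed networks. Section 4 proves two rerouting lemmas. Section 5 presents the main algorithms, and Section 6 supplies their subroutine. Section 7 concludes.

## 2 Problem Definitions

A network has $n$ nodes, a source $s$, a destination $t$ and a delay bound $\mathbb D>0$. Link delays are independent and normal, with rational means $\mu(e)>0$ and variances $\sigma^2(e)>0$. In an undirected network these are the same in both directions. All paths and cycles are simple, and two parallel links form a cycle. Functions on links extend to subgraphs by summation.

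We write $\sigma(p)=\sqrt{\sigma^2(p)}$, and $\mathcal H(p)$ for the hop count of $p$. The probability that $p$ meets the bound is an increasing function of its *score*
$$\chi(p)=\frac{\mathbb D-\mu(p)}{\sigma(p)}.$$

**Definition 2.1 (MPDCP2):** Given that $\mu(p)>\mathbb D$ for every $s$–$t$ path $p$, find an $s$–$t$ path $p^{opt}$ of maximum score. Scores are negative, and a path $p$ has *ratio* $\rho$ if $\chi(p)\ge\rho\,\chi(p^{opt})$. □

Except in Section 3, graphs are undirected. Weights are nonnegative, and "disjoint" means node-disjoint. For a node set $A$, an *$A$-path* has two distinct ends in $A$ and no other node in $A$. The set of neighbors of $A$ outside $A$ is $N(A)$, and $|N(\cdot)|$ is submodular. We use Menger's theorem, minimum cost flows and the following facts.

**Fact 2.1** ([2]): A shortest cycle through three given links of an unweighted graph can be found in randomized polynomial time. □

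Suppose that links have nonnegative costs $c(e)$, and that such a cycle of cost at most $\beta>0$ exists. Then we can find one of cost at most $2\beta$. To do so, discard links costing more than $\beta$, and replace every other link by a path of $\lfloor nc(e)/\beta\rfloor+1$ links. Fact 2.1 is our only source of randomness. By repetition, all its uses succeed with probability at least $1-2^{-n}$, and we assume that they do.

**Fact 2.2** ([11]): A 2-connected graph decomposes along 2-separations, in polynomial time, into a tree of *torsos* of linear total size. Each torso is a cycle, a set of parallel links, or a simple 3-connected graph. A *virtual link* of a torso stands for the far side of a 2-separation, and both sides have at least two links. □

**Fact 2.3** ([15, Problem 6.67]): In a 3-connected graph, let $e,f$ be disjoint links and $g$ a third link. They lie on a common cycle unless they form an edge cut. □

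The cited statement concerns three disjoint links. If $g$ shares a node with $e$ or $f$, delete that node and use 2-connectivity.

**Fact 2.4:** If two disjoint paths join $\{s,t\}$ to a cycle, then their union with the cycle contains an $s$–$t$ path with at least half the weight of the cycle. □

For this, stop both paths when they first reach the cycle and use the heavier arc.

## 3 Computational Complexity on Directed Networks

Algorithm 3 of [19] computes, for each threshold $\tau$, a path of least mean among the links with $\sigma(e)\le\tau$. Its analysis, at inequality (5.11), needs this path to contain a link with $\sigma(e)=\tau$. That can fail.

Take $\mathbb D=1$ and a link from $s$ to $t$ with $(\mu,\sigma^2)=(2,1)$. Add a two-hop route whose links both have $(\mu,\sigma^2)=(2,5000)$. Every threshold returns the single link, whose score is $-1$. The optimum is $-0.03$, so the ratio exceeds $\sqrt2$. On directed networks, no other algorithm can repair the guarantee.

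**Theorem 3.1:** For every fixed positive integer $c$, no polynomial time algorithm has ratio $2^{n^c}$ for MPDCP2 on directed networks, unless P = NP. □

PROOF. Given four distinct nodes of a directed graph, it is NP-complete to decide whether there are disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths [7]. Put $s=s_1$ and $t=t_2$. Add a link $(s,t)$ and a special link $(t_1,s_2)$. Set $\mathbb D=1/2$. All means and variances are $1$, except that the special link has standard deviation $4n2^{n^c}$.

An $s$–$t$ path through the special link exists exactly when the two disjoint paths exist, and it has $|\chi|\le 2^{-n^c}/4$. Every other $s$–$t$ path has $|\chi|\ge1/2$. An algorithm with the stated ratio would distinguish the two cases. ■

## 4 Two Rerouting Lemmas

Fix a node $y$ and a set $Z$ of other nodes. A *fan system* for $Z$ consists of three paths, called *strands*, from each $z\in Z$ to $y$. Two strands share no link, and they share no node except $y$ and possibly a common origin. We call $Z$ *linked* if it has a fan system.

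**Lemma 4.1:** Let $Z$ be linked. For each $z\in Z$, let $Q_z$ be a path starting at $z$ that does not have $y$ as an inner node. Suppose that these paths are disjoint except at $y$. In polynomial time we can find a fan system $\mathcal T$, and a family of cycles through $y$ that are otherwise disjoint, such that the cycles have total weight at least $\frac1{10}\sum_z w(Q'_z)$. Here $Q'_z$ is the part of $Q_z$ from $z$ to its last node on $\mathcal T$. If $Z=\{z\}$, the family is one cycle through $z$ and $y$. □

PROOF. The union $\mathcal Q$ of the paths $Q_z$ is a forest. By minimum cost flow, choose $\mathcal T$ with the fewest links outside $\mathcal Q$. Direct its strands toward $y$. Cut each $Q'_z$ at its nodes on $\mathcal T$, and call a piece a *rung* if it is not a link of $\mathcal T$.

No rung has both ends on one strand. Otherwise the strand segment between those ends would contain a link outside the forest $\mathcal Q$, and replacing the segment by the rung would improve $\mathcal T$. In particular, no rung ends at $y$. A rung is therefore either *initial*, joining an origin to an inner node of a strand of another origin, or *inner*, joining inner nodes of two strands. We build one family of cycles for each kind of piece.

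*Strands.* Discard the lightest strand of each origin. This keeps $2/3$ of the weight of $\mathcal T$.

*Initial rungs.* Make each origin active independently with probability $1/2$. Keep the rungs that go from an active origin to a strand of an inactive origin. Along each such strand, join the landing nodes in consecutive pairs, and continue an unpaired last one to $y$. Join each active origin in use to $y$ by one of its own strands. The resulting cycles contain each initial rung with probability $1/4$.

*Inner rungs.* By taking alternate inner rungs along each $Q_z$, select disjoint ones with at least half the weight. Draw an arrow from one selected rung to another when they have consecutive ends on a strand, in that order.

We claim that the arrows form no directed cycle. Take a simple one. Its strand segments, together with those rungs that it enters and leaves at different ends, form a cycle of the graph. Hence some segment has a link outside $\mathcal Q$. Delete the segments, and insert those rungs directed against the cycle. Flow is conserved, and each inner node still carries at most one unit. This gives a better fan system, a contradiction.

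We can therefore order the selected rungs consistently with every strand. For each origin independently, put tokens on two random strands out of three. Process the rungs in order. At each rung, advance along its two strands to its ends and exchange their contents. A token crosses the rung if exactly one of the strands is occupied, and otherwise no token changes strand. Finally, advance all tokens to $y$.

The two tokens of each origin trace a cycle, and these cycles meet only at $y$. The exchanges do not depend on the random choices, so each rung sees the initial contents of two distinct strands. It is thus crossed with probability at least $4/9$.

Conditional expectations derandomize both constructions. The three families retain the fractions $2/3$, $1/4$ and $2/9$ of their respective weights. The reciprocals sum to $10$, so the best family suffices. If $|Z|=1$, there are no initial rungs, and we use only the other two families. ■

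**Lemma 4.2:** Let $B$ be a path, and let $k$ disjoint $V(B)$-paths be given. In their union with $B$ we can find, in polynomial time, a path containing at least $k^{1/3}$ of them. We can also find a path with at least $\frac23k^{-2/3}$ times their total weight. □

PROOF. The ends of each given path span an interval of $B$. Either $k^{1/3}$ of these intervals are disjoint, or $k^{2/3}$ have a common point. In the first case, follow $B$ and take the detours. In the second, the Erdős–Szekeres theorem [5] gives $k^{1/3}$ intervals whose left ends increase and whose right ends are monotone. Traverse their paths in order, joining consecutive ones along $B$ alternately on the right and on the left.

For the weighted claim, apply this to the $j$ heaviest paths for every $j$, and let $\omega$ be the best weight found. The $j$-th largest weight is at most $\omega j^{-1/3}$. The total is therefore at most $\frac32\omega k^{2/3}$. ■

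## 5 Case-2 on Undirected Networks

Let links have costs $c(e)\ge0$, and let some links be *marked*. We use Theorem 6.1, proved later, as a subroutine. If some $s$–$t$ path has $k$ marked links, the subroutine finds one with at least $k^\alpha/2$, where $0<\alpha\le1/2$ is a constant. It ignores costs, so we must run it inside a subgraph where all paths are affordable.

In Sections 5.1 and 5.2, $n$ is sufficiently large and $q=\lceil n^{1/25}\rceil$. We fix an unknown $s$–$t$ path $P^*$ of cost at most $\Delta>0$ with at least $n/q$ marked links.

A subgraph $K$ is *cheap* if no path spends more than $\Delta$ on links of $K$. An *$r$-track* is a path with disjoint subpaths $R_1,\dots,R_r$, in this order, for which $P^*$ has disjoint subpaths $P_1,\dots,P_r$, in any order, such that $R_i$ meets $P_i$ and each of the two contains a marked link.

### 5.1 Finding a Cheap Subgraph with a Long Track

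**Lemma 5.1:** In polynomial time we can list cheap subgraphs, one of which contains a $\lfloor q/2\rfloor$-track. □

PROOF. Put $h=n/q^3$, and let $G_0$ consist of the links of cost at most $\Delta/h$. Every subgraph of $G_0$ with at most $h$ nodes is cheap.

Take a depth-first forest of $G_0$. Let $A$ be the set of nodes whose subtree has more than $h$ nodes. These nodes form a forest with at most $q^3$ leaves, so they split into at most $q^3$ paths. Each component of $G_0-A$ has at most $h$ nodes. Put these components on the list.

Cut the paths into $O(q^6)$ intervals of at most $n/(2q^6)$ nodes. For each pair of intervals $I,J$, possibly equal, greedily choose a maximal disjoint family of $V(I\cup J)$-paths in $G_0$ that have at most $q^3$ nodes and contain a marked link. A shortest such path through a given link is found by minimum cost flow. The union of the family with $I$ and $J$ has at most $h$ nodes. Put it on the list.

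To see that the list works, delete from $P^*$ the fewer than $h$ links outside $G_0$. Delete at most $h$ more links, so that every remaining piece has at most $q^3$ nodes. Call a piece *rich* if it has at least $2q+1$ marked links. The deleted links and the other pieces hold $O(n/q^2)$ marked links. Hence there are at least $n/(2q^4)$ rich pieces.

Consider the two sides of the $(q+1)$-st marked link of a rich piece. If either side avoids $A$, it lies in a listed component and has $\lfloor q/2\rfloor$ disjoint marked links. It is then the required track, with $R_i=P_i$.

Otherwise every rich piece contains an $A$-path with a marked link. For some pair $I,J$, there are $\Omega(n/q^{16})$ of these with both ends in $I\cup J$. Assign each to a member of the maximal family that it meets. A member receives at most $q^3$ of them. Thus $\Omega(n/q^{19})=\Omega(q^6)$ members each meet their own marked subpath of $P^*$.

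If $I\ne J$, join them end to end by an auxiliary link. Apply Lemma 4.2 to these members, and then remove the auxiliary link. One remaining part is a path through $\Omega(q^2)$ of the members, which is a long enough track. ■

### 5.2 Connecting a Track to the Source and the Destination

A track need not extend to an $s$–$t$ path. It may, for example, zigzag along a ladder that has no exit at its far end. We show that either the track can be closed cheaply, or local changes to a cycle collect many marked links.

**Lemma 5.2:** Given an integer $b\ge1$ and a cheap subgraph $K$ that contains a $15b^2$-track, we can find in randomized polynomial time an $s$–$t$ path of cost at most $6\Delta$ with $\Omega(b^\alpha)$ marked links. The track need not be known. □

PROOF. Add an unmarked link $st$ of cost zero, which closes $P^*$ into a cycle $C^*$. Subdivide every link, placing its cost and mark on one half. A cycle that uses the added link gives an $s$–$t$ path directly. For other cycles we use Fact 2.4.

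Keep $r=2b^2+11b+2\le15b^2$ of the subpaths $R_i$. Guess original nodes $x\in R_1\cap P_1$ and $x'\in R_r\cap P_r$. Let $R$ be the part of the track between them.

*Local search.* Start with a cheapest cycle $C$ through $x$ and $x'$. Its cost is at most $\Delta$. A *move* keeps two link-disjoint subpaths of $C$, one with inner node $x$ and one with inner node $x'$, which together contain all marked links of $C$. It completes them to a cycle with at least one more marked link.

Try all pairs of subpaths and all choices of the new marked link. Replace each subpath by a link of cost zero, and use Fact 2.1. If some move has a completion of cost at most $\Delta/b$, we find a move with a completion of cost at most $2\Delta/b$. Make such moves until $C$ has at least $b$ marked links or none is found. Throughout, $c(C)\le3\Delta$.

If $C$ reaches $b$ marked links, add a cheapest pair of disjoint paths from $\{x,x'\}$ to $\{s,t\}$. They cost at most $\Delta$, and Fact 2.4 finishes the proof. Assume now that the search is stuck, and let $J=R\cup C\cup C^*$.

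*Some gap has no small separator.* Divide $R_2,\dots,R_{r-1}$ into $2b+1$ *gaps* of $b$ consecutive subpaths, with five subpaths between successive gaps. The *prefix* of a gap is the part of $R$ up to the end of the preceding $R_i$. Its *suffix* is the part from the start of the following $R_i$. Because of the subdivision, no link joins the two.

Suppose that, for every gap $j$, some node set contains the prefix, has at most two neighbors in $J$, and together with these neighbors avoids the suffix. Let $\Omega_j$ be a smallest such set. Any set separating $x$ from $x'$ in this way has at least two neighbors, because of $C^*$. By submodularity, $\Omega_j\cap\Omega_{j+1}$ therefore has at most two neighbors. Hence $\Omega_j\subseteq\Omega_{j+1}$.

Let $E_j$ be the set of links of $J$ incident with $\Omega_j$. In a cycle of $J$ through $x$ and $x'$, each of the two arcs contains exactly one node of $N(\Omega_j)$. The links of the cycle in $E_j$ thus form one path between those two nodes. Exchanging this path between two such cycles again gives a cycle. It follows that we may replace the part of $C$ in the *cell* $E_{j+1}\setminus E_j$ by the part of $C^*$ in that cell.

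Every cell contains a marked link of $C^*$. Indeed, five disjoint paths $P_i$ meet $R$ between gaps $j$ and $j+1$. One of them avoids $N(\Omega_j)\cup N(\Omega_{j+1})$, and all its links lie in the cell.

Among the $2b$ cells, fewer than $b$ contain a marked link of $C$, and $C^*$ spends more than $\Delta/b$ in fewer than $b$. Some cell therefore provides a move of cost at most $\Delta/b$. This contradicts the fact that the search is stuck.

*Closing the track.* By Menger's theorem, some gap has three paths in $J$ from its prefix to its suffix that are disjoint outside those two parts. We may assume that each meets the prefix and the suffix only at its ends. Let $z$ be the median of their ends on the prefix, and $z'$ the median on the suffix. Then $J$ has three internally disjoint $z$–$z'$ paths. Since $R\cup C^*$ is 2-connected, it also has two disjoint paths from $\{z,z'\}$ to $\{s,t\}$.

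Guess $z,z'$, treat the links of $K$ as free, and compute a cheapest path system of each of these two kinds. Their union $F$ spends at most $4\Delta+\Delta$ outside $K$. Every path in $K\cup F$ therefore costs at most $6\Delta$.

The part of $R$ between $z$ and $z'$ lies in $K$ and has at least $b$ marked links. By Lemma 4.1 with $Z=\{z\}$ and $y=z'$, the graph $K\cup F$ has a cycle through $z,z'$ with at least $b/10$ marked links. Hence it has an $s$–$t$ path with at least $b/20$. Apply Theorem 6.1 to $K\cup F$ without the added link. ■

### 5.3 The Approximation Algorithms

**Theorem 5.1:** There are a constant $\delta>0$ and a randomized polynomial time algorithm with the following property. The input is an undirected graph with nonnegative rational costs $c$ and weights $w$, two nodes $s,t$ at finite distance $d$, and $\Delta>0$. The output is an $s$–$t$ path of cost at most $d+25\Delta$. With probability at least $1-2^{-n}$, its weight is $\Omega(w(P^*)/n^{1-\delta})$ for every $s$–$t$ path $P^*$ of cost at most $d+\Delta$. □

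PROOF. Put $\delta=\alpha/50$. Graphs of bounded size are solved by enumeration. Otherwise we generate candidates, and return the heaviest that satisfies the cost bound.

For each link, one candidate is a cheapest $s$–$t$ path through it, found by minimum cost flow. This secures the largest link weight $\omega_1$ on $P^*$, which suffices if $P^*$ has fewer than $k=\lceil n^{0.99}\rceil$ links. Otherwise guess the $k$-th largest link weight $\omega$ on $P^*$, and mark all links of weight at least $\omega$. Since $w(P^*)\le k\omega_1+n\omega$, it suffices to collect $\Omega(n^\delta)$ marked links.

We use one observation twice. In an $s$–$t$ walk of cost at most $d+\Delta$, every closed subwalk costs at most $\Delta$. Moreover, if a step of the walk belongs to no closed subwalk, then its link occurs only once and lies on every $s$–$t$ path made of links of the walk.

Scan the marked links of $P^*$ and form groups. A group consists of a *leader* and all later marked links that begin within cost $2\Delta$ after its end. The next marked link is the next leader.

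*Suppose that there are $r\ge n^{0.01}$ groups.* Every subpath of $P^*$ is within $\Delta$ of being shortest, so different leaders are at distance more than $\Delta$. Define a *segment* from $u$ to $v$ to be a cheapest $u$–$v$ path through a marked link whose ends are at distance more than $\Delta$ from both $u$ and $v$.

By dynamic programming, find a cheapest $s$–$t$ walk made of a shortest path, then $\lfloor(r-1)/2\rfloor$ segments, then a shortest path. Cutting $P^*$ at the starts of the odd-numbered leaders shows that this walk costs at most $d+\Delta$. A closed subwalk through the distinguished link of a segment must reach an end of that segment, and so would cost more than $\Delta$. Removing loops therefore leaves a path with all the distinguished links.

*Suppose that there are fewer groups.* Then a subpath $S$ of $P^*$ of cost at most $2\Delta$ has at least $n^{0.98}-2\ge n/q$ marked links. Extend $S$ along $P^*$ as far as possible, by cost at most $\Delta$ in each direction. Guess the link $uu'$ just before the extension and the link $v'v$ just after it. Set to zero the costs of these two links, of a shortest $s$–$u$ path, and of a shortest $v$–$t$ path. If the extension reaches $s$ or $t$, omit the corresponding part.

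These free parts and the extension form a walk of original cost at most $d+\Delta$. A closed subwalk through a link of $S$ would have to follow $P^*$ as far as $u$ or $v$, at cost more than $\Delta$. Hence some $s$–$t$ path contains $S$ and has modified cost at most $4\Delta$.

Apply Lemmas 5.1 and 5.2 with budget $4\Delta$ and $b=\Theta(\sqrt q)$. We obtain a path with $\Omega(n^{\alpha/50})$ marked links and modified cost at most $24\Delta$. It uses each free link at most once, so its original cost is at most $d+25\Delta$. ■

**Theorem 5.2:** On undirected networks, MPDCP2 has a randomized polynomial time algorithm whose ratio is at most $\sqrt{\mathcal H(p^{opt})}$ and, with probability at least $1-2^{-n}$, is also $O(n^{1/2-\delta/2})$. □

PROOF. We return the best of two sets of candidates. First, for each link, compute an $s$–$t$ path of least mean through it. For the link of largest variance on $p^{opt}$, this path has mean at most $\mu(p^{opt})$ and variance at least $\sigma^2(p^{opt})/\mathcal H(p^{opt})$. This gives the first ratio.

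Second, let $d$ be the least path mean. Apply Theorem 5.1 with $c=\mu$, $w=\sigma^2$ and every $\Delta=2^i(d-\mathbb D)$, $i\ge0$, up to twice the sum of all means. The number of choices is polynomial in the input length.

Put $a=\mu(p^{opt})-\mathbb D$. One choice satisfies $a\le\Delta\le2a$, and then $\mu(p^{opt})\le d+\Delta$. The resulting path $p$ has
$$\mu(p)-\mathbb D\le(d-\mathbb D)+50a\le51a,\qquad \sigma^2(p)=\Omega\big(\sigma^2(p^{opt})/n^{1-\delta}\big).$$
This gives the second ratio. ■

## 6 Collecting Marked Links Without a Budget

**Theorem 6.1:** There are a constant $0<\alpha\le1/2$ and a randomized polynomial time algorithm with the following property. If an undirected graph has an $s$–$t$ path with $k$ marked links, then with probability at least $1-2^{-n}$ the algorithm finds an $s$–$t$ path with at least $k^\alpha/2$. □

The algorithm is recursive and works on the torsos of Fact 2.2. Section 6.1 is used when one link of a torso dominates. Section 6.2 is used when the weight is spread out.

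### 6.1 Cycles Through Prescribed Links

**Lemma 6.1:** Given a path $P$ and a link $e$ of a 3-connected graph, we can find a cycle through $e$ of weight at least $w(P)/20$. □

PROOF. Apply Lemma 4.1 with the ends of $P$ as $z$ and $y$. If the resulting cycle misses $e$, apply Fact 2.4 to the ends of $e$. ■

For the next two lemmas, $G$ is simple and 3-connected, $e$ and $f$ are disjoint links, and $H=G-e-f$. Their four ends are *terminals*. Removing $e$ and $f$ from a cycle through both leaves two paths, called its *rails*.

**Lemma 6.2:** Given a cycle $C$ of $H$, we can find a cycle through $e$ and $f$ whose rails have total weight at least $w(C)/405$. □

PROOF. A cycle meets every edge cut in an even number of links. By Fact 2.3, every link of $C$ therefore lies on a cycle with $e$ and $f$. Take one such cycle.

If only one rail meets $C$, reroute it along the heavier arc between its first and last nodes on $C$, and we are done. Otherwise direct both rails from $e$ to $f$. Join their two first nodes on $C$ to their two last nodes by disjoint paths in $C$. This gives a cycle $C'$ through $e,f$, with rails $U,U'$ that both meet $C$. The rest of $C$ consists of two $V(C')$-paths from $U$ to $U'$.

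We are done unless one of these, say $S$ from $u\in U$ to $v\in U'$, has weight at least $w(C)/3$. We are also done if one link has a ninth of $w(S)$. So choose $z_1,z_2$ on $S$ such that $S[u,z_1]$ and $S[z_2,v]$ each have weight at least $2w(S)/9$, and $S[z_1,z_2]$ has at least $w(S)/3$.

In $G-V(U')$, contract $S[z_1,v]-v$ to a node $z$, and add a node $y$ adjacent to all of $U$. Suppose that $\{z\}$ is linked. Send each strand to $y$ at its first node on $U$. Apply Lemma 4.1 in the union of these strands and the path that follows $S$ from $z$ to $u$ and then goes to $y$. This union has at most four nodes of $U$. After splitting the cycle at those nodes and undoing the contraction, we get a $V(U)$-path that avoids $U'$ and has weight at least $w(S[u,z_1])/30$. Inserting it into $U$ proves the lemma.

Otherwise two nodes or fewer, outside $S[z_1,v]-v$, separate that subpath from $U$ in $G-V(U')$. By symmetry, we may assume the same for $S[u,z_2]-u$ and $U'$. Delete these at most four nodes from $G$. The component $D$ containing $S[z_1,z_2]$ then avoids $C'$.

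The cycle $C$ meets $D$ in at most four subpaths. Join them into a tree by at most three paths in $D$. Then attach to the tree, through $D$, each node of $N(D)$ that $C$ does not already attach. Delete all nodes of $D$ and links incident with $D$ that belong neither to $C$ nor to these paths. Call the resulting graph $G'$, and let $D'$ be what remains of $D$. The set $D'$ is connected and is adjacent to all of $N(D)$. Hence

$$\text{no two nodes outside } D' \text{ disconnect } G'. \tag{6.1}$$

The added paths split $S[z_1,z_2]$ into at most eleven subpaths whose inner nodes have degree two in $G'$. Let $g$ be a link of the heaviest. Any cycle of $G'$ through $g$ contains that subpath, whose weight is at least $w(C)/99$. It remains to show that $G'$ has a cycle through $e,f,g$, since Fact 2.1 then finds one.

The cycles $C$ and $C'$ share two nodes, so they lie in one block. Decompose this block by Fact 2.2. A 2-separation between $e$ and $f$ would have both of its nodes on $C'$, contrary to (6.1). So $e$ and $f$ belong to one torso, which is not a set of parallel links.

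Let $g'$ be the link of this torso that is $g$ or stands for the side containing $g$. If $g'$ is virtual, one of its ends is in $D'$ by (6.1). Then $C'$ has at most one node on that side, so $C$ is not confined to that side. In either case, $C$ induces a cycle of the torso that uses $g'$ and avoids $e,f$. The torso is thus 3-connected, and $\{e,f,g'\}$ is not an edge cut. Fact 2.3 gives a cycle through these three links, and it expands to a cycle through $e,f,g$. ■

An *arm* at a terminal $x$ is a node set that contains $x$, contains no other terminal, and has at most two neighbors in $H$. By 3-connectivity, every arm is connected and has exactly two neighbors in $H$. By submodularity, the union of two arms at $x$ is an arm. If $x$ has an arm, it therefore has a largest one, $\Omega_x$. We find it by trying all pairs of neighbors.

**Lemma 6.3:** Let $\phi\ge0$ be a function on links. Let the rails of a cycle through $e,f$ have total value $\rho>0$ under $\phi$. Then one of the following holds.

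(a) Some link of the rails has value at least $\rho/20$.

(b) Some cycle of $H$ has value at least $\rho/200$.

(c) For some terminal $x$, the links of the rails incident with $\Omega_x$ have total value at least $\rho/20$. □

PROOF. Assume that (a) and (b) fail. Split the more valuable rail $S$ into consecutive paths $S_1,\dots,S_5$, each of value at least $\rho/20$.

In $H$, contract $S_1$ to $z$ and $S_3\cup S_4\cup S_5$ to $y$. A link $zy$ would close a cycle through $S_2$. A fan system for $\{z\}$ would give (b) by Lemma 4.1. So at most two other nodes separate $z$ from $y$. After deleting them from $H$, let $\Omega$ be the component containing $S_1$. It avoids $S_3\cup S_4\cup S_5$. Define $\Omega'\supseteq V(S_5)$ symmetrically.

If both sets meet the other rail, then the ends of $S$ are connected in $H-V(S_3)$. Some cycle of $H$ then contains $S_3$, which gives (b). So one of the two sets misses the other rail. That set is an arm, and (c) holds. ■

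### 6.2 Joining Many Disjoint Paths

**Lemma 6.4:** Let $Z$ be linked to $y$ in a graph $G$, with $|Z|<M$. In polynomial time we can find a set $X\supseteq Z$, with $y\notin X$ and $|X|\le200M^4$, that has the following property. If $\{z\}$ is linked in $G-X$, then $Z\cup\{z\}$ is linked in $G$. □

PROOF. Subdivide every link and delete $Z$, obtaining $G^\circ$. Let $U_0$ consist of the $k=3|Z|$ first subdivision nodes on the strands of a fan system. A *$U$-separator* is a set of nodes other than $y$ that meets all $U$–$y$ paths in $G^\circ$. Every $U_0$-separator has at least $k$ nodes.

Define $X(U)$ recursively. It is empty if every $U$-separator has more than $k+3$ nodes. Otherwise let $Y$ be the minimum $U$-separator closest to $y$. Thus the component $K$ of $y$ in $G^\circ-Y$ is contained in the corresponding component for every minimum separator. Let $X(U)$ be the union of $Y$ and the sets $X(U\cup\{v\}\cup N(v))$, over all $v\in Y$ not adjacent to $y$.

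Each such $v$ has a neighbor in $K$, so the minimum separator size increases in every recursive step. Hence $|X(U_0)|\le\sum_{i=1}^4(3M)^i\le162M^4$.

We claim that every inclusion-minimal $U$-separator $S$ with at most $k+3$ nodes avoids the component of $y$ in $G^\circ-X(U)$. This is clear if $S$ avoids $K$. Otherwise take $x\in S\cap K$ and a $U$–$y$ path that meets $S$ only at $x$. Before $x$, this path visits some $v\in Y$. Then $v$ is not adjacent to $y$, and $S$ is also a minimal separator for $U\cup\{v\}\cup N(v)$. The claim follows by induction.

Obtain $X$ from $X(U_0)\cup Z$ by replacing each subdivision node by an end of its link other than $y$. Suppose that $\{z\}$ has a fan system in $G-X$, with first subdivision nodes $u_1,u_2,u_3$. If $Z\cup\{z\}$ is not linked, some set $S$ of at most $k+2$ nodes separates $U_0\cup\{u_1,u_2,u_3\}$ from $y$ in $G^\circ-z$.

The set $S\cup\{z\}$ contains a minimal $U_0$-separator $S'$. By the claim, $S'$ avoids the fan system of $z$, including $z$ itself. So $S$ contains the at least $k$ nodes of $S'$, and three more on the strands of $z$. This is a contradiction. ■

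For a path $B$ in $G$, let $G_B$ be obtained by adding a node $y$ and joining it to each node of $B$ by three parallel links of weight zero.

**Lemma 6.5:** Suppose that $M$ disjoint paths of $G$ each have weight at least $a>0$ and no inner node on $B$. Suppose that the set of their first ends and the set of their last ends are each linked in $G_B$. Then we can find a path of $G$ of weight at least $M^{1/3}a/800$. □

PROOF. In both fan systems, send each strand to $y$ at its first node on $B$. Work in the union of the two systems and the $M$ paths. It has at most $6M$ nodes of $B$.

Apply Lemma 4.1 with the first ends as origins. It divides each path into a *body* $Q'_z$ and a remaining *tail*. If at least $M/2$ bodies have weight at least $a/2$, the resulting cycles have weight at least $Ma/40$.

Otherwise at least $M/2$ tails have weight at least $a/2$. From the start of each such tail, walk back along the body and then along one strand to $y$. Each node other than $y$ lies on at most two of these walks. By Menger's theorem, their union contains at least $M/4$ paths from starts of these tails to $y$, disjoint except at $y$.

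The walks meet the tails only at their starts. So at least $M/4$ heavy tails extend to paths from their last ends to $y$, disjoint except at $y$. Apply Lemma 4.1 again, with these last ends as origins. The resulting cycles have weight at least $Ma/80$.

In either case, delete $y$, split at the nodes of $B$, and keep alternate pieces. This leaves at most $6M$ disjoint $V(B)$-paths of total weight at least $Ma/160$. Lemma 4.2 completes the proof. ■

### 6.3 The Recursive Algorithm

We use the absolute constants
$$M_0=32000^{12},\qquad N_0=M_0^6,\qquad \Gamma=3\cdot2^{3N_0+1},\qquad \lambda=\lceil810^2\ln\Gamma\rceil .$$
An integer $\theta\ge2$ is fixed for an entire run. Define $\eta>0$ by $\theta^\eta=20^\lambda\Gamma$.

Each link has a nonnegative integer weight $w$ and a nonnegative integer *size* $\nu$. Its *merit* is $\phi=w^\lambda\nu^\eta$, which is used only in the analysis. Let $W$ be the total size of the graph. Procedure Collect$(G,e,L)$ receives a *root* link $e$, of weight and size zero, and a *cap* $L>0$. If $e$ lies on a cycle, it returns such a cycle, with two guarantees.

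(G1) Its weight is at least that of each link that shares a cycle with $e$.

(G2) Its weight is at least $\min\{L,(\phi(C)/W^\eta)^{1/\lambda}\}$ for every cycle $C$ through $e$. This bound is read as zero if $W=0$.

To *request* a path with given ends, call Collect with a new root joining those ends. To request a path with ends in a given set, join two new nodes to all nodes of the set, and put the root between them. All new links have weight and size zero. Requests never increase the total size.

**Algorithm 1** Collect$(G,e,L)$

If $L\le1$ or $W=0$, return a cycle through $e$ and a heaviest link of its block.

Otherwise decompose this block by Fact 2.2, and process the torsos toward the one containing $e$. In each torso, the root is $e$ or the virtual link toward $e$, with weight and size zero. Find a cycle through the root. Give the corresponding virtual link of the parent the weight of that cycle and the total size of the torso. At the end, expand the virtual links.

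If the torso is a cycle, is a set of parallel links, or has size zero, take a cycle through the root and a heaviest link. For any other torso, again written $G$ with root $e$ and size $W$, take the best of the following candidates.

1. A cycle through $e$ and a heaviest link.
2. For each link $f$ with $\nu(f)>W/\theta$, the cycle given by Lemma 6.6 below.
3. Take a depth-first tree. Call a node *large* if the subgraph induced by its subtree has size above $W/\theta$. In the subgraph induced by each maximal subtree without large nodes, request a path with arbitrary ends and cap $20L$. Apply Lemma 6.1 to it.
4. For each lowest large node, let $B$ be the tree path to it. For each $L'\in\{L,L/2,L/4,\dots\}$ with $L'\ge1/2$, run Grow$(B,M_0,L')$. Apply Lemma 6.1 to each path that it reports.

**Algorithm 2** Grow$(B,M,L')$

Set $a=L'/M^{1/4}$. Start with $X=\emptyset$ and empty families $\mathcal Q_1,\mathcal Q_2$. Repeat the following steps.

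1. Let $T$ be the set of nodes $z$ of $G-X$ such that $\{z\}$ is linked in $G_B-X$.
2. Look for a $T$-path of weight at least $a$ in $G-X$. To do so, inspect single links, and make a request with cap $a$ through each component of $G-X-T$ that has exactly two neighbors in $T$. On success, add one such path to $\mathcal Q_1$.
3. If Step 2 fails, request a path with both ends in $T$ that avoids $X$, $B$ and $\mathcal Q_2$, with cap $a$. If its weight is at least $a$, add it to $\mathcal Q_2$.
4. If both steps fail, stop. Before stopping, if $a>1$, run Grow$(B',M^2,L')$ for each $B'\in\{B\}\cup\mathcal Q_2$.
5. If the enlarged family has $M$ paths, report the path given by Lemma 6.5 and stop. Otherwise apply Lemma 6.4 in $G_B$ to its set of first ends and to its set of last ends, and add both resulting sets to $X$.

The next two lemmas assume that all recursive calls of Collect satisfy (G1) and (G2).

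**Lemma 6.6:** Suppose that a cycle $C$ through $e$ and $f$ has merit $\rho$ outside these two links. Using requests with cap $L/2$, whose graphs have $O(|E(G)|)$ links in total, we can find a cycle through $e,f$ of weight at least
$$w(f)+\tfrac1{405}\min\big\{L/2,\ (\rho/(400W^\eta))^{1/\lambda}\big\}.\qquad\square$$

PROOF. If $e$ and $f$ share a node, delete it and request a path between their other ends. Otherwise we prepare candidates for each outcome of Lemma 6.3.

For (a), try a cycle through $e,f,g$ for every link $g$. Here $w(g)\ge(\phi(g)/W^\eta)^{1/\lambda}$.

For (b), choose a link in each 2-connected block of $H$, and request a path in the block between its ends. By Fact 2.4, one of these requests admits a path of merit at least $\rho/400$. Each returned path lies on a cycle of $H$. Apply Lemma 6.2 to that cycle.

For (c), let $y_1,y_2$ be the neighbors of $\Omega_x$ in $H$. The links of the rails incident with $\Omega_x$ form disjoint paths with ends in $\{x,y_1,y_2\}$. They therefore form a single path $R$ from $x$ to some $y_i$. Request an $x$–$y_i$ path among the links of $H$ incident with $\Omega_x$, deleting $y_{3-i}$ if it is not on $R$. Any answer can replace $R$ in $C$. So Fact 2.1, with the answer treated as one link, extends it to a cycle through $e,f$. There are at most sixteen choices of this request, and we try them all. ■

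Fix a path $P$ and put $\Lambda'=(L')^\lambda W^\eta$. Call $B$ *$M$-good* if $P$ has $M^6$ disjoint subpaths that have both ends on $B$ and merit at least $\Lambda'/M^{\lambda/8}$ each.

**Lemma 6.7:** If $M\ge M_0$ and $B$ is $M$-good, then Grow$(B,M,L')$ or one of its descendants reports a path of weight at least $40L'$. □

PROOF. First, $T$ contains $V(B)\setminus X$. Also, each component of $G-X-T$ has at most two neighbors in $T$. Otherwise some node $v$ of the component would have paths to three nodes of $T$, disjoint except at $v$. Two other deleted nodes miss one of these paths, and cannot separate its end from $y$. By Menger's theorem $v\in T$, a contradiction.

Once the ends of a path in $\mathcal Q_1$ enter $X$, its inner nodes are therefore cut off from $y$. Hence the paths of $\mathcal Q_1$ are disjoint. Those of $\mathcal Q_2$ are disjoint by construction. Neither family has an inner node on $B$, and Lemma 6.4 keeps all four sets of ends linked. If a family reaches $M$ paths, Lemma 6.5 gives weight at least $M^{1/12}L'/800\ge40L'$.

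Suppose instead that Steps 2 and 3 both fail. We have $|X|\le800M^5<M^6$, so one of the $M^6$ subpaths, say $R$, avoids $X$. Its ends are in $T$, so it is a concatenation of $T$-paths. One of them has a link of positive weight. By (G1), the failure of Step 2 thus forces $a>1$.

Put $\kappa=a^\lambda W^\eta=\Lambda'/M^{\lambda/4}$. By (G2), each $T$-path in $R$ has merit below $\kappa$. A subpath of $R$ of merit at least $3\kappa$ therefore contains a path of merit at least $\kappa$ with both ends in $T$. Since Step 3 failed, every such subpath meets $B$ or a member of $\mathcal Q_2$.

Now $\phi(R)\ge M^{\lambda/8}\kappa\ge M^{14}\kappa$, and each link of $R$ has merit below $\kappa$. So $R$ contains $\lfloor M^{14}/5\rfloor$ disjoint pieces of merit at least $3\kappa$. One of the at most $M$ paths $B'\in\{B\}\cup\mathcal Q_2$ meets $3M^{12}$ of these pieces.

Group those pieces into consecutive triples. Each triple gives a subpath that has both ends on $B'$ and contains the middle piece. Since $\kappa=\Lambda'/(M^2)^{\lambda/8}$, the path $B'$ is $M^2$-good. Repeat the argument with $B'$. The value of $a$ eventually falls to at most $1$, so some descendant succeeds. ■

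**Lemma 6.8:** Collect satisfies (G1) and (G2). For $L\ge2$, its running time is polynomial in the input length, $W$ and $L^{\log\theta}$. □

PROOF. *Running time.* Give a call with $m$ links, cap $L>1$ and size $W\ge1$ the potential $mL^{a_1}W^{a_2}$. Here $a_1=c_0\log_2\theta$ and $a_2=6c_0$, for a large constant $c_0$.

Each torso has fewer than $\theta$ links of size above a $1/\theta$ fraction of its total, and fewer than $\theta$ lowest large nodes. Each initial run of Grow has at most $M$ descendants with parameter $M$. Each of these has at most $2M$ rounds, and the requests of one round have linearly many links in total.

Relative to the potential of a call, the total potentials of its recursive calls in Steps 2, 3 and 4 of Algorithm 1 are therefore at most
$$O(\theta\,2^{-a_1}),\qquad O(20^{a_1}\theta^{-a_2}),\qquad O\Big(\theta\sum_{M\ge M_0}M^{2-a_1/4}\Big).$$
For large $c_0$ their sum is at most $1/2$. The potentials of all calls thus sum to at most twice the initial one. This bounds the number, the link counts and the caps of all calls that are not base cases. Each does polynomial work, including its base case calls, because $M\le\max\{M_0,L^8\}$. In particular the recursion is finite, and we may use induction on it.

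*Reduction to one torso.* Guarantee (G1) is immediate. It implies (G2) in the base cases, since weights are integers. Suppose that (G2) holds in every torso. If some torso returns weight at least $L$, so do all its ancestors, by (G1). Otherwise, by induction up the tree, each virtual link has at least the merit of any path that it represents. Either way (G2) holds for the whole graph.

Guarantee (G2) is clear for cycles and parallel links. So consider a 3-connected torso and a cycle $C$ through $e$. Let $\tau$ be the bound in (G2), and put $\Lambda=\tau^\lambda W^\eta\le\phi(C)$. By Step 1, we may assume that $\tau>1$ and that all links have weight below $\tau$.

*Some link $f$ of $C$ has merit at least $\Lambda/\Gamma$.* If $\nu(f)\le W/\theta$, the definition of $\eta$ gives $w(f)\ge20\tau$, a contradiction. So Step 2 tries $f$.

Write $w(f)=u\tau$. Then $\Gamma^{-1/\lambda}\le u<1$, and so $1-u\le(\ln\Gamma)/\lambda\le810^{-2}$. The rest of $C$ has merit at least $(1-u^\lambda)\Lambda\ge(1-u)\Lambda$. By Lemma 6.6, we obtain weight at least
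$$u\tau+\frac{\tau}{810}(1-u)^{1/\lambda}\ \ge\ u\tau+\frac{\tau}{810}\sqrt{1-u}\ \ge\ \tau .$$

*Every link of $C$ has merit below $\Lambda/\Gamma$.* Then $P=C-e$ contains $2^{3N_0+1}-1$ disjoint pieces, each of merit at least $\Lambda/\Gamma$, with a single link between consecutive pieces.

Every connected subgraph has a node that is an ancestor of all its other nodes in the depth-first tree. Take this node for the subpath spanned by the pieces. Discard its piece, and continue on the side with more pieces. After $3N_0$ steps, we have nodes from $3N_0$ different pieces on one tree path from the top. A further piece lies in the subtree of the last node $v$.

If $v$ is not large, that piece lies in one of the graphs of Step 3. Its request returns weight at least
$$\min\{20L,\ \tau(\theta^\eta/\Gamma)^{1/\lambda}\}=20\tau .$$

If $v$ is large, some path $B$ of Step 4 contains all $3N_0$ nodes. Choose $L'$ with $L'\le\tau<2L'$. Group the pieces met by $B$ into triples. Since $\Gamma\le M_0^{\lambda/8}$, this shows that $B$ is $M_0$-good. Lemma 6.7 gives a path of weight at least $40L'>20\tau$.

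In both cases, Lemma 6.1 yields a cycle through $e$ of weight at least $\tau$. ■

PROOF OF THEOREM 6.1. Give marked links weight and size $1$, and all other links weight and size $0$. Add a root $st$. Run Collect with cap $1$. Also run it with each integer cap $L\in[2,W]$, using $\theta=\lceil W^{1/\log_2L}\rceil$. Since $L^{\log_2\theta}\le LW$, every run takes polynomial time.

Define $\alpha$ by $1/\alpha=\lambda+\log_2(20^\lambda\Gamma)$. In the run with cap $L\ge2$,
$$W^\eta\le\theta^{\eta\log_2L}=L^{\log_2(20^\lambda\Gamma)} .$$
Whenever $k\ge L^{1/\alpha}$, guarantee (G2) therefore gives at least $L$ marked links. The run with cap $1$ gives at least one whenever $k\ge1$. The best run returns at least $\lfloor k^\alpha\rfloor\ge k^\alpha/2$ marked links. ■

## 7 Conclusions

When every path misses the delay bound on average, the approximability of MPDCP depends on whether links are directed. Directed networks admit no ratio $2^{n^c}$ unless P = NP. Undirected networks admit the hop-count guarantee of [19], and with randomization they also admit a ratio polynomially smaller than $\sqrt n$. The improvement comes from an $O(n^{1-\delta})$-approximation for heavy simple paths that exceeds the permitted excess cost by only a constant factor.

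Two questions remain. Lemma 5.1 needs an optimal path with nearly $n$ links, so we do not obtain the ratio $\mathcal H(p^{opt})^{1/2-\delta}$. We also do not know whether the ratio $n^\epsilon$ is attainable for every $\epsilon>0$.
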